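\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\title{When Curvature Enlarges the Class of Strongly Monotone Variational Inequalities in Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A non-monotone variational inequality may become monotone under a suitable Hadamard metric. This paper determines, for smooth unconstrained problems and strong monotonicity, in which dimensions a curved metric achieves more than a change of variables. In dimension two it does so on a nonempty open set of problems. In every higher dimension it does so only on a meager set, which is nonempty. The critical case is dimension three. There the main tool is a flexibility theorem for flows transverse to a plane field that twists in both directions. Under explicit assumptions, the Hadamard manifold on which a problem becomes strongly monotone can be prescribed arbitrarily.
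\end{abstract}

\section{Introduction}

Variational inequalities on Hadamard manifolds were introduced by N\'emeth \cite{Nemeth}, and proximal methods for them are now well developed; see, for example, \cite{BBF,LLM}. Batista, Bento and Ferreira \cite{BBF} motivate their inexact proximal method by the observation that a change of metric can make a non-monotone problem monotone; examples are given in \cite{CFLN,Rapcsak,Udriste}. A flat Hadamard metric, however, is just a change of variables, and the Euclidean theory already covers that case. Thus the motivation raises two questions. Which problems can be made monotone, and for which of them is curvature needed?

We study these questions for smooth unconstrained problems and strong monotonicity. The variational inequality of $F:\R^n\to\R^n$ involves $F$ only through the one-form $\omega_F=\sum_iF_i\,dx_i$. Under a metric with matrix $G$, the same problem is described by the vector field $G^{-1}F$. We compare three classes of smooth maps $F$:
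\begin{itemize}
\item $\mathcal E_n$, those for which $y\mapsto\Phi'(y)^TF(\Phi(y))$ is strongly monotone in the usual sense, for some diffeomorphism $\Phi$ of $\R^n$;
\item $\mathcal H_n$, those for which $G^{-1}F$ is strongly monotone with respect to some Hadamard metric $G$;
\item $\mathcal S_n$, those with exactly one zero $x^*$, at which $F'(x^*)$ has positive definite symmetric part.
\end{itemize}
It is easy to see that $\mathcal E_n\subset\mathcal H_n\subset\mathcal S_n$.

Earlier work concerns mainly gradients. Wang and Ye \cite{WangYe} give criteria for a function to be convex with respect to some connection or metric. Boumal, Criscitiello and Rebjock \cite{BCR} prove that smooth Polyak--\L ojasiewicz functions on $\R^n$ are convex for some complete metric. The linearization theorems of \cite{GSW,KS} transform a stable vector field as a differential equation, which is a different operation from transforming $\omega_F$. Algorithms that exploit a known monotone structure behind a reparametrization are studied in \cite{DOrazio}.

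Our main result, Theorem~\ref{th:main}, shows that the answer depends sharply on the dimension. For $n=2$, both $\mathcal H_2\setminus\mathcal E_2$ and $\mathcal S_2\setminus\mathcal H_2$ have interior points. For every $n\geq3$ the three classes are still distinct, but they differ only by a meager set. So curvature gives an advantage that survives all small perturbations exactly in dimension two. The exceptional set is controlled by explicit conditions on the Lie brackets of $\ker\omega_F$ and, for $n=3$, on the sign of $\langle F,\curl F\rangle$.

The proof requires moving a whole foliation by curves into a position transverse to $\ker\omega_F$. Flexibility results are known for transverse maps \cite{Bhowmick}, for transverse knots in dimension at least four \cite{MP}, and for certain transverse embeddings of positive codimension \cite{CP}. In dimension three, transverse curves can be rigid, as Bennequin's inequality shows \cite{Bennequin}; see also \cite{ET}. We prove that transverse flows are flexible when the plane field is bracket generating and twists in both directions. When it twists in only one direction near infinity, we use Eliashberg's classification of overtwisted contact structures and an exhaustion by ellipsoids adapted to it. We also borrow the plugs of Wilson \cite{Wilson} and the idea, due to Agrachev and Caponigro \cite{AC}, of generating diffeomorphisms by horizontal flows.

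Section~\ref{sec:aux} fixes notation and lists the results we quote. Section~\ref{sec2} proves the flexibility theorem. Section~\ref{sec3} constructs the transformations. Section~\ref{sec4} gives the examples and compares the three classes. Section~\ref{secfr} discusses the limits of the results.

\subsection{Notation and Terminology}\label{sec:aux}

All maps, forms and metrics are $C^\infty$. The space of maps $F$ carries the Whitney $C^\infty$ topology. It is a Baire space, and $\mathcal S_n$ is open in it. For this topology and Thom's jet transversality theorem, see \cite{Hirsch}.

Let $M$ be an $n$-dimensional Hadamard manifold and $\alpha$ a one-form on $M$. For a unit vector $v$, with geodesic $\gamma_v$, put
\[
Q_\alpha(v):=\frac{d}{dt}\Big|_{t=0}\alpha(\gamma_v'(t)).
\]
An inequality for $Q_\alpha$ on a subset of $M$ refers to all unit vectors based there. The vector field dual to $\alpha$ is monotone in the sense of \cite{BBF} if and only if $Q_\alpha\geq0$. It is strongly monotone if and only if $Q_\alpha\geq\mu$ for some $\mu>0$. We apply these terms to $\alpha$ itself. We call $F$ {\it transformable on $M$} if $\Phi^*\omega_F$ is strongly monotone for some diffeomorphism $\Phi:M\to\R^n$. Thus $\mathcal E_n$ consists of the maps transformable on Euclidean space, and $\mathcal H_n$ of those transformable on some $M$.

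Let $\omega$ be a nowhere zero one-form and $\xi=\ker\omega$, cooriented by $\omega$. A vector $V$ is {\it horizontal} if $\omega(V)=0$ and {\it positive} if $\omega(V)>0$. The same words are used for fields, curves and submanifolds. The hyperplane field $\xi$ is {\it bracket generating} if the horizontal fields and their iterated brackets span every tangent space. In dimension three, a {\it contact point} is a point where $\omega\wedge d\omega\neq0$.

For an open set $O$, let $\D(O)$ be the group of time-one maps of isotopies with compact support in $O$.

\begin{proposition}\label{pr:basic}
\begin{itemize}
\item[i)] If a family of vector fields spans a bracket generating hyperplane field on a connected manifold, then any two points are joined by finitely many orbit segments of these fields.
\item[ii)] Let $H$ be the group generated by the flows of a family of complete vector fields. Each orbit of $H$ is an immersed submanifold. Its tangent spaces are spanned by the fields $h_*X$, with $h\in H$ and $X$ in the family.
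\item[iii)] If $O$ is the union of open sets $O_i$, then the groups $\D(O_i)$ generate $\D(O)$.
\end{itemize}
\end{proposition}
\begin{proof}
See \cite{Sussmann} for i) (Chow's theorem) and ii), and \cite{Banyaga} for iii).
\end{proof}

\begin{proposition}\label{pr:eli}
Let $A$ be a compact connected oriented three-manifold with boundary. Consider cooriented plane fields, contact structures inducing the given orientation, and homotopies fixed near $\partial A$.
\begin{itemize}
\item[i)] A plane field that is contact near $\partial A$ is homotopic to a contact structure.
\item[ii)] Two contact structures that are overtwisted in $\inte A$ and homotopic as plane fields differ by an element of $\D(\inte A)$.
\item[iii)] A contact structure whose Euler class is nonzero on a sphere embedded in $\inte A$ is overtwisted in $\inte A$.
\end{itemize}
\end{proposition}
\begin{proof}
See \cite{Eli89,BEM} for i) and ii), and \cite{Eli92} for iii). An exposition is given in \cite{Geiges}.
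\end{proof}

\section{Flows Transverse to a Hyperplane Field}\label{sec2}

In this section $N$ is a connected oriented manifold of dimension $n\geq3$, without boundary. The form $\omega$ is nowhere zero and its kernel $\xi$ is bracket generating. We call $(N,\omega)$ {\it flexible} if $n\geq4$, or if $n=3$ and $\omega\wedge d\omega$ takes both signs. Theorem~\ref{th:flex} will justify the name. Vector fields that differ by a positive factor are identified.

\begin{definition}
Let $V$ be a nowhere zero vector field. A {\rm transversal} is a compact embedded hypersurface $\Sigma$, possibly with boundary and corners, transverse to $V$. A {\rm box} is an embedded $\Sigma\times[0,\delta]$ on which $V=\partial_s$, where $s$ is the last coordinate. A {\rm plug} is a nowhere zero field that equals $V$ outside a compact subset of the interior of the box, and all of whose orbits in the box run from the bottom to the top. The resulting diffeomorphism of $\Sigma$ is its {\rm holonomy}.
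\end{definition}

We use two elementary facts.
\begin{itemize}
\item[{\bf P1.}] Two plugs in the same box with the same holonomy differ by a diffeomorphism with compact support in the interior of the box.
\item[{\bf P2.}] Suppose $V$ is positive, and fix a box and a compact set $K\subset\inte\Sigma$. Every diffeomorphism supported in $K$ and sufficiently $C^1$-close to the identity is the holonomy of a positive plug.
\end{itemize}
For P1, parametrize the orbits of each plug by $[0,\delta]$, using the parameter $s$ near the boundary of the box, and compose one parametrization with the inverse of the other. For P2, use $\partial_s+Y_s$, where $Y_s$ is the small velocity of a short isotopy to the given map.

Suppose $V$ is positive. A diffeomorphism of $\Sigma$ is {\it free} if it is the holonomy of a positive plug in $\Sigma\times[0,\delta]$ for every small $\delta>0$. Products of free maps are free, because a thinner plug can be inserted below a given one. A $C^1$-limit of free maps supported in a fixed compact subset of $\inte\Sigma$ is free. Indeed, one realizes an approximation in the lower half of the box and corrects it by P2 in the upper half.

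For $n=3$, a point of $\inte\Sigma$ is a {\it node} if it is the origin of coordinates $(y,\sigma,w)$ in which
\begin{equation}\label{eq:node}
\Sigma=\{w=0\},\qquad \omega \text{ is a positive multiple of } dw+y\,d\sigma-\sigma\,dy .
\end{equation}
The horizontal curves of $\Sigma$ near a node are the radii. The {\it basin} of the node is the open set formed by the node and the leaves of $\xi\cap T\Sigma$ in $\inte\Sigma$ that tend to it.

\begin{lemma}\label{le:free}
Let $\Sigma$ be a transversal to a positive field $V$.
\begin{itemize}
\item[i)] The flow maps of a horizontal field tangent to $\Sigma$, with compact support in $\inte\Sigma$, are free.
\item[ii)] If $n=3$ and an open set $O\subset\Sigma$ is covered by basins of nodes, then every element of $\D(O)$ is free.
\end{itemize}
\end{lemma}
\begin{proof}
In the box, $\omega$ is a positive multiple of $ds+\beta_s$, where the $\beta_s$ are forms on $\Sigma$. If $\beta_0(X)=0$, then $|\beta_s(X)|\leq Ks$ for some $K>0$. Since $\int_0^\delta ds/s=\infty$, for every $t\in\R$ there is a function $f$ with compact support in $(0,\delta)$ such that $|f(s)|\leq1/(2Ks)$ and $\int f=t$. The plug $\partial_s+f(s)X$ is positive, and its holonomy is the time-$t$ map of $X$. This proves i).

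These flows move any point of a basin arbitrarily close to the node. By Proposition~\ref{pr:basic} iii), it therefore suffices to prove ii) for $h\in\D(\{\varrho<b\})$, where $\varrho^2=y^2+\sigma^2$ and $b$ is small. We may assume $dw(V)>0$ for $\varrho\leq4b$ and small $|w|$.

Let $c$ be the end of a radial isotopy supported in $\{\varrho<2b\}$, with $c=\lambda\,\mathrm{id}$ on $\{\varrho<b\}$. The factorization $h=c^{-1}(chc^{-1})c$ gives an isotopy to $h$ in three stages. The form $y\,d\sigma-\sigma\,dy$ vanishes on the velocity of the first and third stages, and is $O(\lambda^2)$ on that of the second. Run this isotopy with $w\in(\eta/3,2\eta/3)$ as time, and call its velocity $Y$. Then $\partial_w+Y$ is positive if $\lambda^2/\eta$ is small.

Write $V=\partial_w+Z$ with $dw(Z)=0$. Choose a cutoff $\chi=\chi_1(\varrho)\chi_2(w/\eta)$ supported in $\{\varrho<3b,\ 0<w<\eta\}$ and equal to $1$ on $\{\varrho\leq2b,\ \eta/3\leq w\leq2\eta/3\}$. The field $\partial_w+(1-\chi)Z+Y$ is a positive plug. The term $(1-\chi)Z$ has bounded derivatives in $(y,\sigma)$, acts for time $\eta$, and vanishes on the cylinder supporting $Y$. Hence the holonomy tends to $h$ in $C^1$ as $\eta\to0$, with support in $\{\varrho\leq4b\}$. By P2, $h$ is free.
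\end{proof}

\begin{lemma}\label{le:graph}
Let $D\times[0,1]$ be a box of a positive field, where $D\subset\R^{n-1}$ is a closed ball. Let $\Gamma\subset D$ be a finite union of compact smooth paths. Arbitrarily near any constant in $(0,1)$ there is a function $u$ on $D$ whose graph $T$ has the following properties.
\begin{itemize}
\item[i)] $T$ is tangent to $\xi$ at finitely many points, none of them over $\Gamma$.
\item[ii)] If $n\geq4$, then $T$ contains no horizontal submanifold of dimension $n-2$. If $n=3$, every horizontal arc in $T$ contains a contact point.
\end{itemize}
\end{lemma}
\begin{proof}
Take the horizontal frame $X_i=\partial_i+f_i\partial_s$ and write $[X_i,X_j]=c_{ij}\partial_s$. Tangency means $\partial_iu=f_i(x,u)$ for all $i$. By transversality, it occurs at finitely many points for generic $u$. Absence of tangencies over $\Gamma$ is an open condition. It is also dense: the affine functions $\ell$ for which $u+\ell$ has a tangency over $\Gamma$ depend smoothly on two parameters, whereas the space of affine functions has dimension $n>2$.

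Let $L$ be a horizontal submanifold of dimension $n-2$. Since $\xi$ is bracket generating, some derivative $X_{i_1}\cdots X_{i_m}c_{ij}$ is not identically zero on $L$. Take the least such $m$.

If $m\geq1$, a derivative $g$ of order $m-1$ vanishes on $L$, while $X_ig\neq0$ at some point of $L$. Near that point $TL=\xi\cap\ker dg$. So, for $j\neq i$, the nonzero field
\[
W=(X_ig)X_j-(X_jg)X_i
\]
is tangent to $L$.

If $m=0$ and $n\geq4$, choose $l\notin\{i,j\}$. Where $c_{ij}\neq0$, the restriction of $d\omega$ to the span of $X_i,X_j,X_l$ has kernel spanned by
\[
W=c_{jl}X_i+c_{li}X_j+c_{ij}X_l .
\]
The space $TL$ meets this span in dimension at least two, and $d\omega$ vanishes on $TL$. Hence $W$ is tangent to $L$.

Only countably many fields $W$ arise, and they do not depend on $u$. Where $W\neq0$, its projection to $D$ is nonzero. There the equations $W^k(s-u)=0$ at $(x,u(x))$, for $k=1,\dots,n$, define a submanifold of codimension $n$ in the space of $n$-jets of $u$. Indeed, the $k$-th equation is the first to involve the $k$-th derivative of $u$ along this projection. As $\dim D<n$, a generic graph contains no arc of a nonconstant orbit of any $W$. The only remaining case is $n=3$ and $m=0$, in which $L$ contains a contact point.
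\end{proof}

The next lemma is the central step. For $n=3$ we cut a transversal into narrow strips and tilt each of them to a node, like the slats of a blind. The leaves that pass between the slats are led to nodes in a region where $\xi$ twists the other way.

\begin{lemma}\label{le:plug}
Let $(N,\omega)$ be flexible and $V$ positive. Let $V'=\partial_s+Y_s$ be a plug in a box $D\times[0,1]$, with $Y_s$ tangent to the closed ball $D$. Then there is a compactly supported diffeomorphism $\varphi$ of $N$ with $\varphi^*\omega(V')>0$.
\end{lemma}
\begin{proof}
Let $\psi_s$ be the isotopy generated by $Y_s$. Take a graph $T_1$ near $s=1/4$ as in Lemma~\ref{le:graph}, with tangencies over a finite set $Z_1$. Then take a graph $T_2$ near $s=1/2$, with tangencies over a set $Z_2$ disjoint from $\Gamma=\bigcup_s\psi_s(Z_1)$. We identify graphs with $D$ and put $O_i=\inte D\setminus Z_i$.

Multiply $Y_s$ by a cutoff equal to $1$ near $\Gamma$ and to $0$ near $Z_2$. The resulting isotopy agrees with $\psi_s$ near $Z_1$. Therefore
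\[
\psi_1=\psi^{(2)}\psi^{(1)},\qquad \psi^{(i)}\in\D(O_i).
\]

{\it Step 1: the case $n\geq4$.} Let $H_i$ be generated by the flows of horizontal fields on $T_i$ with compact support in $O_i$. An orbit of $H_i$ in $O_i$ is either open or horizontal of dimension $n-2$, and the second case is excluded. By Proposition~\ref{pr:basic} ii) and a partition of unity, the velocity of an isotopy to $\psi^{(i)}$ is a finite sum $\sum_la_l(s,\cdot)\,(h_l)_*X_l$. Here $h_l\in H_i$, the $X_l$ are horizontal, and the $a_l$ have compact support.

For fixed $s$, the flow of each summand lies in $H_i$, since $a\,h_*X=h_*((a\circ h)X)$. By the Lie--Trotter product formula, $\psi^{(i)}$ is a $C^1$-limit of elements of $H_i$ supported in a fixed compact set. So $\psi^{(i)}$ is free on $T_i$. Hence $\psi_1$ is the holonomy of a positive plug, and P1 completes this case.

From now on $n=3$.

{\it Step 2: a factorization.} Let $q\in T_i$ be a contact point over $O_i$, and put $\sigma=s-u$, where $T_i$ is the graph of $u$. Choose a first integral $x$ of the line field $\xi\cap\ker d\sigma$, with $x(q)=0$ and $dx=\omega$ at $q$. Up to a positive factor,
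\begin{equation}\label{eq:darboux}
\omega=dx+2y\,d\sigma
\end{equation}
for a function $y$ with $y(q)=0$. The contact condition says that $(x,y,\sigma)$ are coordinates. Choose $a>0$ so small that, on the cube $|x|,|y|,|\sigma|\leq6a$, both $\sigma$ and all the functions $x+y(\sigma-\sigma_0)$, $|\sigma_0|\leq a$, have positive derivative along $V$. We also require the cube to lie in the interior of the box, over $O_i$. Define
\[
U_q:=\{\sigma=0,\ |x|<a,\ -4a<y<-3a\}.
\]
This rectangle meets the leaf of $T_i$ through $q$. By Lemma~\ref{le:graph}, each point of $O_i$ can be moved into some $U_q$ by a horizontal flow on $T_i$. Proposition~\ref{pr:basic} iii) now gives $\psi_1=h_m\cdots h_1$, where each factor is a horizontal flow map or belongs to some $\D(U_q)$. The factors belonging to $T_1$ act first.

Assign the factors, in order, to distinct vertical translates of their graphs, very close to $T_1$ or $T_2$. A factor of the second kind, together with its isotopy, is then supported in $\{|x|<a,\ -4a<y<-3a\}$ at its level. Replace each factor of the first kind by the flow map of a nearby field, with the same support, that is horizontal at its level. This changes the product by a $C^1$-small amount. We correct the change by P2 in a thin slab $D\times[3/4,3/4+\delta_0]$ fixed beforehand.

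For a factor of the second kind at level $\sigma_0$, reserve the block
\[
\{|x|\leq2a,\ -5a\leq y\leq a,\ |\sigma-\sigma_0|\leq\eta\}.
\]
Let $K$ be the union of these blocks, the slab, and the graphs carrying factors of the first kind. With the parameters small, these pieces are disjoint and $\omega\wedge d\omega$ takes both signs on the connected set $N\setminus K$.

For each factor $h$ of the second kind we construct a transversal on which it is free. Translate $\sigma$ so that $\sigma_0=0$ and put $w=x+y\sigma$. Then \eqref{eq:darboux} becomes $dw+y\,d\sigma-\sigma\,dy$. We start with the base
\[
B:=\{\sigma=0,\ |x|\leq2a,\ -5a\leq y\leq-2a\}.
\]

{\it Step 3: the slats.} Fix a nondecreasing function $\Theta(y)$, equal to $0$ for $y\leq-3a/2$ and to $\pi/2$ for $y\geq-a$. Divide $[-a,a]$ into intervals $[x_j-\epsilon,x_j+\epsilon]$. Consider the surfaces parametrized by $(y,t)$ through
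\[
w=x_j+t\cos\Theta(y),\qquad \sigma=-t\sin\Theta(y).
\]
On each of them $\omega$ restricts to $(\cos\Theta-y\sin\Theta)\,dt+t\,g(y)\,dy$, for a function $g$ determined by $\Theta$. The coefficient of $dt$ is positive for $y<0$. So the leaves there are $t=t_0E(y)$, where $E>0$ is independent of $j$ and $\epsilon$. Moreover $E=1$ where $\Theta=0$, and $E$ is proportional to $|y|$ on $[-a,0)$. The point $y=t=0$ is a node.

For $0<\epsilon'<\epsilon$, the $j$-th slat is the part
\[
\{-2a\leq y<0,\ |t|\leq\epsilon'E(y)\}\cup\{y^2+t^2\leq\epsilon^2\}.
\]
On it $|t|=O(\epsilon)$. It lies in the zero set of $\sigma\cos\Theta+(w-x_j)\sin\Theta$, whose differential there is
\[
\cos\Theta\,d\sigma+\sin\Theta\,dw+t\,\Theta'dy .
\]
Hence we can fix $\epsilon$ so small that, for every $\epsilon'$, the slats are transverse to $V$ and lie in the block.

The slats are pairwise disjoint. For fixed $y$ with $\Theta(y)>0$, they lie on distinct parallel lines of the $(w,\sigma)$-plane. Where $\Theta(y)=0$, they are disjoint intervals. After we attach them to $B$, the leaves of $B$ with $|x-x_j|<\epsilon'$ lie in basins of nodes.

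{\it Step 4: the remaining leaves.} We claim that the finitely many leaves $x=x_j\pm\epsilon$ can be continued from the edge $y=-5a$ by disjoint embedded horizontal arcs in $N\setminus K$. Each arc is to end at a point where $\omega\wedge d\omega$ has sign opposite to its sign at $q$.

Construct the arcs one at a time, for all blocks. Take a horizontal field $X_1$ equal to $-\partial_y$ near the starting point and transverse to the zero section of $\xi$. Let $X_2$ be its rotation by a right angle in $\xi$, for an auxiliary metric. Removing the zero curves of $X_1$ and the earlier arcs leaves $N\setminus K$ connected. By Proposition~\ref{pr:basic} i), a short initial segment of $X_1$ can be continued in this set, by finitely many orbit segments of $X_1$ and $X_2$, to a point of the required sign.

The union of these segments is a finite graph. It therefore contains a simple path with the same ends, whose corners are right angles. At each corner, turn the velocity $\cos\nu\,X_1+\sin\nu\,X_2$ smoothly and monotonically in a very short time. The new curve is horizontal and uniformly close to the old one. Near each corner a suitable coordinate increases strictly along it. So it is embedded, and the claim follows.

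Let $\gamma$ be one of these arcs. Repeat the derivation of \eqref{eq:darboux} at its endpoint, using first integrals $x,\sigma$ of a horizontal line field tangent to $\gamma$. After changing the signs of $y$ and $\sigma$ if necessary, $\gamma$ arrives at the origin along the negative $y$-axis. A small disc $\Delta$ in $\{x+y\sigma=0\}$ is transverse to $V$ and has a node there.

We join $B$ to $\Delta$ by a strip along $\gamma$, specified by a cross vector $\tau$.
\begin{itemize}
\item At the start, $\gamma'=-\partial_y$ and $\tau=\partial_x$ is tangent to $B$. We have $\omega(\tau)>0$, and $\omega\wedge d\omega(V,\gamma',\tau)>0$ because $d\sigma(V)>0$.
\item Just before the end, $\gamma'=\partial_y$ and $\tau=y\partial_x-\partial_\sigma$ is tangent to $\Delta$. We have $\omega(\tau)=-y>0$, and $\omega\wedge d\omega(V,\gamma',\tau)<0$ because $dx(V)>0$ at the origin.
\end{itemize}
The form $\omega\wedge d\omega$ has opposite signs at the two ends. Hence the two frames $(V,\gamma',\tau)$ define the same orientation of $N$. This orientation condition and the inequality $\omega(\tau)>0$ define a nonempty open convex set of vectors $\tau$ at each point of $\gamma$. So $\tau$ can be interpolated between the two ends.

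A thin strip along $\gamma$, tangent to $\tau$ and agreeing with the two surfaces near its ends, is transverse to $V$. It has $\gamma$ as a nonsingular leaf tending to the node. Thus the leaves $x=x_j\pm\epsilon$ of $B$, and all nearby leaves, lie in basins. The strips can be taken disjoint, and they do not depend on $\epsilon'$.

{\it Step 5: conclusion.} Choose $\epsilon'$ so close to $\epsilon$ that the basins of Steps 3 and 4 cover $\{|x|<a,\ -4a<y<-3a\}$. The base, slats, strips and discs form a transversal. By Lemma~\ref{le:free}, the map $h$, extended by the identity, is free on it.

The transversals of the different factors are disjoint and miss the slab. We realize all factors by positive plugs in thin disjoint boxes, and add the correction in the slab. By P1, each plug of the second kind differs by a compactly supported diffeomorphism from a plug over its base alone. After these replacements we have a single plug in $D\times[0,1]$ with holonomy $\psi_1$. A last use of P1 finishes the proof.
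\end{proof}

\begin{theorem}\label{th:flex}
Let $(N,\omega)$ be flexible. Let $V_t$, $t\in[0,1]$, be a homotopy of nowhere zero vector fields that is constant outside a compact set, with $V_0$ positive. Then $\varphi^*\omega(V_1)>0$ for some compactly supported diffeomorphism $\varphi$ of $N$.
\end{theorem}
\begin{proof}
Call a field {\it admissible} if it satisfies the conclusion. Pullbacks of $\omega$ by diffeomorphisms are flexible. So, by Lemma~\ref{le:plug}, admissibility is preserved when a plug of the form $\partial_s+Y_s$ is inserted.

Fix $t_0$, and let $D_\varrho$ denote the ball of radius $\varrho$. Choose finitely many boxes $D_3\times[0,1]$ of $V_{t_0}$ and functions $\chi_j\geq0$ with compact support in their parts $\inte D_1\times(0,1)$. Arrange that $\sum_j\chi_j\leq1$, with equality on the support of the homotopy. The fields
\[
W_j=V_{t_0}+(\chi_1+\dots+\chi_j)(V_t-V_{t_0})
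\]
form a finite chain from $V_{t_0}$ to $V_t$. If $t$ is near $t_0$, each of them is close to $\partial_s$ in every box. Its orbits from $D_2\times\{0\}$ then form a box, with the same coordinate $s$, containing $D_1\times[0,1]$.

Consequently each of $W_{j-1}$ and $W_j$ is obtained from the other by a plug of the above form. Admissibility of $V_t$ is therefore locally constant in $t$, and it holds for $t=0$.
\end{proof}

\section{Transformation into Strongly Monotone Vector Fields}\label{sec3}

Throughout this section $n\geq3$ and $F\in\mathcal S_n$. We fix $\mu>0$ smaller than the least eigenvalue of the symmetric part of $F'(x^*)$. For $n=3$, put $h_F=\langle F,\curl F\rangle$, which is the density of $\omega_F\wedge d\omega_F$. We use the first of the following assumptions together with either of the other two.
\begin{itemize}
\item[{\bf A1.}] $\ker\omega_F$ is bracket generating on $\R^n\setminus\{x^*\}$.
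\item[{\bf A2.}] Either $n\geq4$, or $n=3$ and $h_F$ takes both signs outside every compact set.
\item[{\bf A3.}] $n=3$, the function $h_F$ takes both signs, and its zero set is bounded.
\end{itemize}

Fix $p\in M$. Let $S$ be the unit sphere of $T_pM$ and $(r,\theta)\in(0,\infty)\times S$ polar coordinates. A {\it shell} is a set of the form $\{r\in I\}$ for a bounded interval $I\subset(0,\infty)$. A form $\alpha$ is {\it outward} if $\alpha(\partial_r)>0$ on $M\setminus\{p\}$. A {\it ray map} is an embedding that is the identity near $p$ and sends each ray from $p$ into itself.

Under A3 we need a model at infinity. It is a version of the Lutz twist \cite{Geiges}.

\begin{example}\label{ex:lutz}\rm
Let $\nu\in[0,\pi]$ be the polar angle and $\vartheta$ the longitude on $S^2$. Choose a plane curve $(u(\nu),c(\nu))$ that turns once around the origin, with $uc'-cu'>0$ on $(0,\pi)$. Require it to equal $(1,\nu^2)$ near $0$ and $(1,-(\pi-\nu)^2)$ near $\pi$, and to cross the negative $u$-axis at $\nu=\pi/2$. Let $b(\nu)\geq0$ vanish near the poles and be positive where $u\leq0$. Then
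\[
u\,dr+c\,d\vartheta+b\,d\nu
\]
is a contact form on $(0,\infty)\times S^2$. Changing the sign of $\vartheta$ reverses the orientation that it induces.

On each sphere $r=\mathrm{const}$ the poles are nodes. The leaves are the orbits of $c\,\partial_\nu-b\,\partial_\vartheta$, so the two basins are the open hemispheres. For large $K$, the field $\partial_r+K\sin\nu\,\partial_\nu$ is positive. Straightening this field gives an outward contact form on $\R^3\setminus\{0\}$, whose kernel we call $\zeta$.

For $\zeta$, the two basins cover the sphere of radius $r$ except for one circle of latitude. The polar angle $\nu(r)$ of this circle decreases continuously and strictly to $0$ as $r\to\infty$.
\end{example}

\begin{lemma}\label{le:outward}
Assume {\rm A1} and {\rm A2}, with $M$ arbitrary, or {\rm A1} and {\rm A3}, with $M=\R^3$. There is a diffeomorphism $M\to\R^n$ that pulls $\omega_F$ back to an outward form $\alpha$, with $\alpha_p=0$ and $Q_\alpha>\mu$ near $p$. In the second case one can also arrange that $\ker\alpha=\zeta$ outside a ball.
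\end{lemma}
\begin{proof}
Identify $T_pM$ isometrically with $\R^n$, and let $\alpha_0$ be the pullback of $\omega_F$ by $x^*+\exp_p^{-1}$. At $p$ we have $Q_{\alpha_0}(v)=\langle F'(x^*)v,v\rangle$. Hence, for small $\rho$, both $Q_{\alpha_0}>\mu$ and $\alpha_0(\partial_r)>0$ hold on $\{0<r\leq2\rho\}$.

Choose a function $g$ with $0<g\leq2\rho$ and $g(r)=r$ for $r\leq\rho$. In the polar coefficients of $\alpha_0$, replace $r$ by $(1-t)r+tg(r)$. This gives a homotopy $\alpha_t$ of nowhere zero forms on $M\setminus\{p\}$, constant near $p$, with $\alpha_1$ outward. Choose a homotopy of fields with $\alpha_t(V_t)>0$, such that $V_t=\partial_r$ near $p$ and $V_1=\partial_r$.

Take disjoint closed shells $A_1,A_2,\dots$ tending to infinity, with middle spheres $S_j$. Let $\chi(r)$ be a cutoff supported in their interiors and equal to $1$ near each $S_j$.

Under A2, choose the shells so that their interiors and all components of their complement are flexible. Apply Theorem~\ref{th:flex} to $V_{t\chi}$ in each $\inte A_j$. This makes $V_\chi$ positive. Then apply it to $V_{\chi+t(1-\chi)}$ in each component of $M\setminus(\{p\}\cup\bigcup_jS_j)$. In each of the two rounds the supports are disjoint and locally finite. So we obtain a diffeomorphism of $M$, equal to the identity near $p$, that makes $\partial_r$ positive.

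Under A3, orient the model in the same way as $\alpha_0$ near infinity. Outward forms make up a convex set, so we may assume $\ker\alpha_1=\zeta$ outside a ball. Place the shells outside this ball and outside a ball containing the zeros of $\alpha_0\wedge d\alpha_0$. Every plane field below is homotopic to one transverse to $\partial_r$. It therefore has Euler number $\pm2$ on the spheres, and is overtwisted on any shell where it is contact.

Apply Proposition~\ref{pr:eli} i) to $\ker\alpha_\chi$ on the two halves of each $A_j$. We obtain a plane field $\xi'$ that is contact on $A_j$, equals $\zeta$ near $S_j$, and equals $\ker\alpha_0$ outside the shells. By part ii), applied in each $A_j$, a diffeomorphism pulls $\ker\alpha_0$ back to $\xi'$.

The field $\xi'$ is homotopic to $\ker\alpha_\chi$, and hence to $\ker\alpha_1$, by a homotopy fixed near $p$ and near the spheres $S_j$. Between consecutive spheres, part ii) therefore turns $\xi'$ into $\zeta$. The punctured ball bounded by $S_1$ is flexible, since $h_F$ takes both signs. There the same homotopy joins a positive field of $\xi'$ to $\partial_r$, with compact support. Theorem~\ref{th:flex} completes the proof.
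\end{proof}

An outward form can be made monotone on a compact set by compressing the rays. Repeated compression may, however, produce an incomplete metric. To gain room, we make the rays wind many times around a closed positive curve.

\begin{definition}
Let $\alpha$ be outward, $A=\{\rho_1<r<\rho_2\}$, and $U\subset S$ compact. A {\rm delay} for $U$ in $A$ is a family of diffeomorphisms $\varphi_\delta$, $0<\delta\leq1$, with compact supports in $A$, such that each $\varphi_\delta^*\alpha$ is outward and the following holds.

Let $E_\delta(\cdot,\theta)$ be the image under $\varphi_\delta$ of the ray with direction $\theta$, parametrized by the integral of $\alpha$ from $r=\rho_1$. For some neighborhood $U'$ of $U$, the maps $E_\delta$ converge smoothly on compact subsets of $[0,\infty)\times U'$ as $\delta\to0$. The limit $E_0$ takes values in $\{r<\rho_2\}$ and has bounded first and second derivatives on $[0,\infty)\times U$.
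\end{definition}

\begin{lemma}\label{le:delay}
Let $\alpha$ be outward with bracket generating kernel. Let $O\subset S$ be a disjoint union of one or two open discs. Suppose that $A$ contains three disjoint shells, listed by increasing radius, and that in the first and in the third every element of $\D(O)$ is the holonomy of a positive plug for $\partial_r$. Then every compact set $U\subset O$ has a delay in $A$.
\end{lemma}
\begin{proof}
We describe the construction for one disc; two discs are treated simultaneously. The middle shell contains a point over $O$ where $\alpha\wedge d\alpha\neq0$. On some three-dimensional submanifold through this point, $\alpha$ is contact. In Darboux coordinates as in \eqref{eq:node}, a small circle about the origin of $\{w=0\}$ is a closed positive curve. Its radial projection is embedded in $O$.

A thin neighborhood of this curve is a box of $\partial_r$. It has coordinates $(\vartheta,z,s)$, where $\vartheta\in S^1$, $z\in\R^{n-2}$ and $|z|\leq3$, in which $Y=\partial_\vartheta-z\cdot\partial_z$ is positive. Define
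\[
V_\delta=\bigl(1-(1-\delta)\kappa(s)\chi(z)\bigr)\partial_s+\kappa_1(s)\chi_1(z)Y .
\]
Here all four functions are cutoffs with values in $[0,1]$, vanishing near the boundary. We take $\chi=1$ for $|z|\leq1$ and $\max\kappa=1$. We take $\chi_1=1$ on the support of $\chi$, and $\kappa_1=1$ on an interval containing the support of $\kappa$. Then $V_\delta$ is positive for $\delta\in[0,1]$. For $\delta>0$ it is a plug with holonomy in $\D(O)$.

In the first shell insert a fixed positive plug that sends a neighborhood of $U$ into $\{|z|<1\}$. In the third insert a positive plug, depending on $\delta$, that makes the total holonomy the identity. Then P1 gives $\varphi_\delta$. The orbits of $V_0$ that enter with $|z|<1$ never leave the box, so the required convergence follows from smooth dependence on $\delta$.

From a common level of $s$ onward, these orbits have the form $(\vartheta+t,e^{-t}z,s(t))$. The function $s(t)$ is the same for all of them, and is increasing and bounded, with bounded derivatives. The integral of $\alpha$ along them is
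\[
G(t,\vartheta,z)=\int_0^tg(\vartheta+t',e^{-t'}z,s(t'))\,dt',\qquad g=\alpha(V_0)\geq c>0 .
\]
All first and second derivatives of $G$ are bounded. This is clear for those involving $t$. Those involving $z$ gain a factor $e^{-t'}$ in the integrand. For the others, use that along an orbit
\[
\partial_\vartheta f=\frac{df}{dt}+O\bigl(e^{-t}+s'(t)\bigr),\qquad f=g\ \text{ or }\ f=\partial_\vartheta g,
\]
where the error is integrable. Since $\partial_tG\geq c$, the inverse of $G$ in the variable $t$ also has bounded first and second derivatives. The same then holds for $E_0$.
\end{proof}

The next lemma is an analogue, for one-forms, of the classical convexification of a function by a steep reparametrization \cite{Kannai}. Let $k$ be a proper function on $M$ with positive definite Hessian, bounded below, and with $k(p)<0$. On $\{k\geq0\}$ it has positive derivative along the rays, so $(k,\theta)$ are coordinates there.

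\begin{lemma}\label{le:repar}
Let $U\subset S$ be compact and $L>0$. Let $\hat\alpha=a(t,\theta)\,dt+\beta(t,\theta)$ be defined near $[0,\infty)\times U$, where $\beta(t,\cdot)$ is a form in $\theta$. On $[0,\infty)\times U$, assume that $a\geq c>0$, that $a=1$ for $t\geq t_1>0$, and that $a$, $\beta$ and their first derivatives are bounded. Assume also that the pullback of $\hat\alpha$ by $t=k$ satisfies $Q>\mu$ on $\{k=0,\ \theta\in U\}$.

Then there is a diffeomorphism $\Psi$ of $\R$, equal to the identity on $(-\infty,0]$, such that the pullback by $t=\Psi(k)$ satisfies $Q>\mu$ on $\{0\leq k\leq L,\ \theta\in U\}$.
\end{lemma}
\begin{proof}
We define $\Psi$ by $\Psi(0)=0$ and $\Psi'=1+e(\Psi)$, for a nondecreasing function $e$ that vanishes on $(-\infty,0]$. Dots denote derivatives along a unit speed geodesic of $M$, and $\nabla$ is the connection of $S$. Put $b=d_\theta a+\partial_t\beta$. Differentiating $a\Psi'\dot k+\beta(\dot\theta)$ gives
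\begin{align*}
Q&=Q_0+a\Psi''\dot k^2+e(2+e)\,\partial_ta\,\dot k^2+e\bigl(a\ddot k+\dot k\,b(\dot\theta)\bigr),\\
Q_0&=a\ddot k+\partial_ta\,\dot k^2+\dot k\,b(\dot\theta)+(\nabla_{\dot\theta}\beta)(\dot\theta)+\beta(\nabla_{\dot\theta}\dot\theta).
\end{align*}
The coefficients are evaluated at $t=\Psi(k)\geq k$.

The quantity $Q_0$ depends only on $t$ and the unit vector. Hence there are constants $K>0$ and $t_0\in(0,t_1)$, independent of $e$, such that $Q_0\geq-K$ always and $Q_0>\mu$ when $0\leq k\leq t\leq t_0$. Also $\ddot k$ has a positive lower bound on $\{k\leq L\}$. After enlarging $K$, we have $|\partial_ta|\leq K$ and $a\ddot k+\dot k\,b(\dot\theta)\geq c_1-K\dot k^2$ for some $c_1>0$. Since $\Psi''=e'(1+e)$,
\[
Q\geq Q_0+c_1e+\Bigl[c\,e'(1+e)-3Ke\bigl(1+e\,\mathbf 1_{\{t\leq t_1\}}\bigr)\Bigr]\dot k^2 .
\]

Put $K_1=3K/c$ and $e(t)=B\exp(K_1t-1/t)$ on $(0,t_1]$. Choose $B$ so large that $e(t_0)>\max\{1,(K+\mu)/c_1\}$. Extend $e$ smoothly beyond $t_1$, with bounded derivative and $e'\geq K_1$. Then $e$ grows linearly, so $\Psi$ is globally defined. The bracket is nonnegative for all $t$. Finally, $Q_0+c_1e>\mu$ both for $t\leq t_0$ and for $t\geq t_0$.
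\end{proof}

\begin{theorem}\label{th:transf}
Let $n\geq3$ and let $F\in\mathcal S_n$ satisfy {\rm A1}.
\begin{itemize}
\item[i)] If {\rm A2} holds, then $F$ is transformable on every Hadamard manifold of dimension $n$.
\item[ii)] If {\rm A3} holds, then $F$ is transformable on Euclidean space.
\end{itemize}
In both cases the modulus of strong monotonicity can be any positive number below the least eigenvalue of the symmetric part of $F'(x^*)$.
\end{theorem}
\begin{proof}
Let $\alpha$ be given by Lemma~\ref{le:outward}. We first choose compact sets $C_j=\{k_j\leq0\}$, with $k_j$ as before Lemma~\ref{le:repar}, closed sets $\Lambda_j\subset S$, and radii $\rho_j\uparrow\infty$, with the following properties.
\begin{itemize}
\item[a)] $C_j\subset C_{j+1}$, and the interiors of these sets cover $M$.
\item[b)] $C_0\subset\{r<\rho_0\}$ and $Q_\alpha>\mu$ on $C_0$.
\item[c)] A ray with direction in $\Lambda_j$ leaves $C_j$ and $C_{j+1}$ at the same point.
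\item[d)] Every compact $U\subset S\setminus\Lambda_j$ has a delay in $\{\rho_j<r<\rho_{j+1}\}$.
\end{itemize}

In case i), take a point $o$ at a small distance $\ell$ from $p$. Let $C_j$ be the ball of radius $(j+1)\ell$, centered at $p$ for even $j$ and at $o$ for odd $j$. Consecutive balls touch on the geodesic through $p$ and $o$. Let $\Lambda_j$ be that single direction, so that $O=S\setminus\Lambda_j$ is a disc. Choose the radii so that each shell contains three disjoint flexible shells. In a flexible shell, every element of $\D(O)$ is the holonomy of a positive plug, by Theorem~\ref{th:flex} applied to $\partial_r+tY_r$, where $Y_r$ generates it. So d) follows from Lemma~\ref{le:delay}.

In case ii), put $b=8-\sqrt{63}$, $z_0=2(1-b)/7$ and $P(z)=(1-z)(z+b)$. Since $(1-b)^2=14b$, we have
\[
2P(z/4)-P(z)=\tfrac78(z-z_0)^2 .
\]
Hence the ellipsoids
\[
\bigl\{x\in\R^3:\ x_1^2+x_2^2\leq2^jP(4^{-j}x_3)\bigr\}
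\]
are nested, and consecutive ones touch along a circle in the plane $x_3=4^jz_0$. They contain the origin in their interiors and exhaust $\R^3$. The polar angles $\nu_j$ of these circles decrease strictly to $0$. Let $\Lambda_j$ be the corresponding circles of directions.

Discard finitely many ellipsoids, so that $\nu_j=\nu(r_j)$ for radii $r_j\uparrow\infty$ in the region where $\ker\alpha=\zeta$. Choose $\rho_j<r_j<\rho_{j+1}$. Scale all the remaining ellipsoids by a common factor to obtain b); this does not change the sets $\Lambda_j$.

To check d), enclose $U$ in a union $O$ of two polar caps whose closures miss $\Lambda_j$. By Example~\ref{ex:lutz}, basins of nodes cover $O$ on every sphere of radius near $r_j$. Apply Lemma~\ref{le:free} ii) on two such spheres, and then Lemma~\ref{le:delay}.

The rest of the proof is common to both cases. We construct diffeomorphisms
\[
\Phi_j=\varphi^{(0)}\cdots\varphi^{(j-1)}T_j
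\]
of $M$. Here $T_j$ is a ray map, $\varphi^{(i)}$ is supported in $\{\rho_i<r<\rho_{i+1}\}$, and $\Phi_j^*\alpha$ is outward. We require
\begin{equation}\label{eq:ind}
T_j(C_j)\subset\{r<\rho_j\},\qquad Q_{\Phi_j^*\alpha}>\mu\ \text{ on } C_j,
\end{equation}
and $T_{j+1}=T_j$ on $C_j$. We start with $T_0=\mathrm{id}$.

Given $\Phi_j$, choose $\eta>0$ so that \eqref{eq:ind} holds with $C=\{k_j\leq\eta\}$ in place of $C_j$. Put $k=k_j-\eta$. By c), the directions of the points of $C_{j+1}\setminus\inte C$ form a compact set $U\subset S\setminus\Lambda_j$. Take a delay $\varphi_\delta$ for $U$, and put
\[
\Phi^\delta=\varphi^{(0)}\cdots\varphi^{(j-1)}\varphi_\delta T_j,\qquad\alpha^\delta=(\Phi^\delta)^*\alpha .
\]
The form $\alpha^\delta$ is outward. It is independent of $\delta$ on the neighborhood $T_j^{-1}\{r<\rho_j\}$ of $C$. Take a cutoff $\chi(k)$ supported in this neighborhood and equal to $1$ near $C$. Parametrize the rays outside $C$ by
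\[
t=\int_0^k\bigl(\chi+(1-\chi)\,\alpha^\delta(\partial_k)\bigr)\,dk,
\]
and denote the parametrization by $R_\delta(t,\theta)$.

The map $\Phi^\delta R_\delta$ does not depend on $\delta$ until it reaches $r=\rho_j$, at a smooth time $\bar t(\theta)$. Afterwards it equals $E_\delta(t-\bar t(\theta),\theta)$. Consequently the forms $R_\delta^*\alpha^\delta$ converge, smoothly on compact sets, to a form satisfying the hypotheses of Lemma~\ref{le:repar}.

Apply that lemma with $L>\max_{C_{j+1}}k$. On a neighborhood of $C_{j+1}$, define a ray map $T'$ to be the identity on $C$ and $R_\delta(\Psi(k),\theta)$ outside $C$. Only a compact range of $t$ is involved. So, for small $\delta$, this map is well defined, $Q_{(T')^*\alpha^\delta}>\mu$ on $C_{j+1}$, and $\Phi^\delta T'(C_{j+1})\subset\{r<\rho_{j+1}\}$.

Extend $T'$ from $C_{j+1}$ to a ray map of $M$ onto itself, by interpolating its positive radial derivative with $1$. Then $\varphi^{(j)}=\varphi_\delta$ and $T_{j+1}=T_jT'$ complete the induction.

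The product $\varphi$ of all the $\varphi^{(j)}$ is a diffeomorphism, because their supports are disjoint and locally finite. The maps $T_j$ stabilize on compact sets to a ray map $T$. For $\Phi=\varphi T$ we have $Q_{\Phi^*\alpha}>\mu$ on $M$. In particular, the integral of $\Phi^*\alpha$ along each ray is infinite. The integral of $\varphi^*\alpha$ along a bounded radial segment is finite, so $T$ maps each ray onto itself. Thus $\Phi$ is a diffeomorphism, and the proof is complete.
\end{proof}

\section{The Role of Curvature}\label{sec4}

We first exhibit a problem for which curvature is indispensable. The weight in its definition comes from the infinitesimal Pogorelov map of rigidity theory \cite{Izmestiev}.

\begin{example}\label{ex:hyp}\rm
Let $n\geq2$. Consider the Klein model of hyperbolic space, namely the open unit ball with the metric
\[
g=\frac{|dx|^2}{1-|x|^2}+\frac{\langle x,dx\rangle^2}{(1-|x|^2)^2}.
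\]
With $\epsilon=1/12$, put
\[
f(x)=-\sqrt{1-|x|^2}+\epsilon\,\mathrm{Re}\,(x_1+ix_2)^3,\qquad \alpha=\frac{df}{1-|x|^2}.
\]
The Euclidean Hessian of the first term of $f$ is $\sqrt{1-|x|^2}\,g\geq|dx|^2$. The Hessian of the second has norm at most $1/2$. So $\Hess f\geq\frac12\sqrt{1-|x|^2}\,g$.

A unit speed geodesic has the form $x(t)=x_0+\sqrt{1-|x_0|^2}\,\tanh(t)\,v$, with $|v|=1$ and $v\perp x_0$. Hence $\dot x/(1-|x|^2)$ is constant along it, and
\[
Q_\alpha(\dot x)=\frac{\Hess f(\dot x,\dot x)}{1-|x|^2}\geq\frac12 .
\]
Thus $\alpha$ is strongly monotone on hyperbolic space.
\end{example}

\begin{lemma}\label{le:convex}
Let $\omega$ be strongly monotone on Euclidean space. Let $K$ be a nonempty closed domain whose boundary is a smooth horizontal hypersurface, with $\omega$ positive on outward normals. Then $\R^n\setminus K$ has at most two components.
\end{lemma}
\begin{proof}
If a segment $\gamma$ with ends in $K$ left $K$, we would have $\omega(\gamma')\geq0$ at an exit and $\omega(\gamma')\leq0$ at a later entrance. This contradicts strong monotonicity. So $K$ is convex, and each component of its complement contains an open half-space. Three open half-spaces cannot be pairwise disjoint.
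\end{proof}

\begin{theorem}\label{th:main}
For every $n\geq2$ one has $\mathcal E_n\subsetneq\mathcal H_n\subsetneq\mathcal S_n$. Moreover:
\begin{itemize}
\item[i)] if $n=2$, both $\mathcal H_n\setminus\mathcal E_n$ and $\mathcal S_n\setminus\mathcal H_n$ have nonempty interior;
\item[ii)] if $n\geq3$, the set $\mathcal S_n\setminus\mathcal E_n$ is meager.
\end{itemize}
\end{theorem}
\begin{proof}
A strongly monotone field on a Hadamard manifold points outward on large spheres. So it has a zero, which is unique. At a zero, the covariant derivative of a one-form does not depend on the connection. Therefore $\mathcal H_n\subset\mathcal S_n$.

The gradient of $\arctan|x|^2$ belongs to $\mathcal S_n$. It does not belong to $\mathcal H_n$, because a strongly convex function on a Hadamard manifold is unbounded.

Identify the unit ball with $\R^n$ by a diffeomorphism, so that Example~\ref{ex:hyp} defines an element of $\mathcal H_n$. The set $K=\{f\leq\epsilon/2\}$ has horizontal boundary, cooriented outward. Its complement lies in the three disjoint sectors where $\mathrm{Re}\,(x_1+ix_2)^3>0$, and meets each of them. These properties are invariant under diffeomorphisms. By Lemma~\ref{le:convex}, the example is not in $\mathcal E_n$.

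Now let $n=2$. The inequality $Q\geq1/4$ holds for all forms in a Whitney neighborhood of this example. Let $\theta$ be the polar angle. Since $f$ has positive radial derivative, $(\theta,f)$ are coordinates on $\{f>0\}$, which consists of the three regions $0<f<\epsilon\cos3\theta$. Every sufficiently close form is positive on $\partial_f$ there, and its leaves satisfy $|df/d\theta|<\epsilon/2$.

In each region, consider the leaf through the point where $\cos3\theta=1$ and $f=\epsilon/2$. Along it $\theta$ differs from its initial value by less than $\pi/6$, so it stays away from $f=0$. It therefore tends to the unit circle at both ends. Removing the three open regions beyond these leaves produces a closed domain that again contradicts Lemma~\ref{le:convex} if the form is in $\mathcal E_2$. Hence $\mathcal H_2\setminus\mathcal E_2$ has an interior point.

Next let $F(x)$ be the rotation of $x\in\R^2$ through the angle $\pi|x|^2$. Then $F\in\mathcal S_2$. On a thin annulus around $r=1$ we have $\omega_F(\partial_r)<0$, and the leaves satisfy
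\[
dr/d\theta=-r\tan(\pi r^2).
\]
They enter the annulus through both boundary circles. For every nearby map, the return map therefore has a fixed point. This gives a closed leaf that surrounds the zero and is cooriented inward.

If such a map were in $\mathcal H_2$, its form would be positive along every geodesic ray from the zero. This fails at the point where the ray first reaches the closed leaf. The proof of i) is complete.

For ii), by Theorem~\ref{th:transf} it suffices to show that A1, together with A2 or A3, holds on a residual subset of $\mathcal S_n$. Where $F_n\neq0$, put $X_i=\partial_i-(F_i/F_n)\partial_n$ and $[X_1,X_2]=c\,\partial_n$. If A1 fails at such a point, then $X_1^mc=0$ there for $m=0,\dots,n$. The $m$-th equation is the first to contain $\partial_1^{m+1}F_2$, with coefficient $-1/F_n$. So these equations define a submanifold of codimension $n+1$ in the jet space, which a generic $F$ avoids. The same argument applies where any other component of $F$ is nonzero. This settles $n\geq4$.

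For $n=3$, the equation $h_F=0$ defines a hypersurface in the space of one-jets. It is regular except where $F=\curl F=0$, a set of codimension six. Hence $0$ is a regular value of $h_F$ for generic $F$, and $h_F$ takes both signs near each of its zeros. One of these zeros is $x^*$. If the zero set is unbounded, A2 holds. If it is bounded, A3 holds.
\end{proof}

\section{Final Remarks}\label{secfr}

In dimension at least three, a generic unconstrained problem with a single solution and a positive definite Jacobian there falls, for a suitable metric, within the scope of the proximal methods of \cite{BBF,LLM}. That metric can be taken flat. In the plane, hyperbolic geometry reaches an open set of problems that no change of variables reaches.

The transformations are built from the solution, and they come with no bound on the Lipschitz constant of the transformed field. They describe the scope of the theory and do not by themselves give an algorithm. Constrained and multivalued problems are not treated here. We also do not know whether the Hadamard manifold can be prescribed arbitrarily under A3.

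\end{document}
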